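# The Complexity of Adaptive Robust Scheduling on Two Machines: PSPACE-Hard with One Budget, coNEXP-Complete with Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive robust parallel machine scheduling, task durations lie in a known uncertainty set and are revealed on completion. The scheduler picks a task whenever a machine is free, aiming to minimize the worst-case makespan. Cohen, Postek and Shtern formulated this problem as a mixed integer linear program of exponential size. We show that the difficulty lies in the problem itself, already for two identical machines. Under the budgeted set of Bertsimas and Sim, with task-specific deviations and binary-encoded data, deciding whether a given makespan can be guaranteed is PSPACE-hard. Under an intersection of budget constraints whose number is part of the input, it is coNEXP-complete. For these multi-budget sets we also prove three lower bounds that need no complexity assumption. An exact mixed integer formulation can require size $2^{\Omega(n)}$ for $n$ tasks, an optimal policy can require $2^{2^{\Omega(n)}}$ convex decision regions, and an optimal here-and-now decision cannot be found in polynomial time. All the lower bounds concern exact optimization.

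## 1. Introduction

A scheduler who faces uncertain task durations learns something each time a task completes. Cohen, Postek and Shtern (2021) built this into a robust model of parallel machine scheduling (PMS). Their adaptive robust (AR) policy selects each task in light of all durations observed so far. They showed that it can beat a static allocation (SA) of tasks to machines, even when the allocation is re-optimized in a rolling horizon.

To compute the AR policy, they gave a mixed integer linear optimization (MILO) model over a scenario tree of exponential size. They solved it for five tasks and turned to a two-stage heuristic for larger instances. This leaves open whether a better model could make the optimal policy accessible. The SA problem is NP-hard too, yet it has a compact MILO model, so NP-hardness does not answer the question.

We show that exact adaptive scheduling is much harder. The table gives the complexity of deciding whether a given makespan can be guaranteed on two identical machines.

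| Uncertainty set | SA | AR |
|---|---|---|
| Box | NP-complete | Same value as SA (Cohen et al., 2021) |
| One budget | NP-complete | **PSPACE-hard**, and in coNEXP |
| Many budgets, or any polytope | NP-complete | **coNEXP-complete** |

The last entry may be unexpected, since a game with $n$ rounds of short discrete moves can be solved in polynomial space. Here, however, the adversary chooses real numbers, and one duration can carry an exponentially long computation.

Our main contributions are the following.

1. We prove that the AR problem is PSPACE-hard under the budgeted set of Bertsimas and Sim (2004), with task-specific deviations and binary-encoded data (Theorem 1). Thus no exact MILO model can be built in polynomial time unless NP = PSPACE.
2. We prove that it is coNEXP-complete when the number of budgets is part of the input, even with polynomially bounded data (Theorem 2).
3. For multi-budget sets, we prove unconditional lower bounds on the size of exact MILO models, the number of decision regions of optimal policies, and the time needed for an optimal first decision (Theorem 3).

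Our instances have no precedence constraints or release dates, and the scheduler may start the tasks in any order. The main difficulty is to make such a free problem simulate a game with a prescribed order of moves.

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 treat one budget and many budgets, respectively. Sections 6 and 7 give managerial insights and research directions. The proofs are in Appendix A.

## 2. Literature review

### 2.1 Stochastic and static robust PMS

Any policy that avoids idling is within a factor $2-1/m$ of the best schedule in hindsight on $m$ machines (Graham, 1966). Bougeret, Pessoa and Poss (2019) study static robust schedules under budgeted uncertainty.

For adaptive policies, the hardness results we know are stochastic. Papadimitriou (1985) proves PSPACE-hardness for a model with precedence constraints. Moseley et al. (2026) prove hardness for a min-sum objective without such constraints. For the robust model of Cohen et al. (2021), we know of no published lower bound beyond the NP-hardness of the deterministic problem.

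### 2.2 Complexity of adjustable robust optimization

Goerigk, Lendl and Wulf (2022) and Grüne et al. (2026) prove PSPACE-hardness for many multistage problems under discrete budgeted uncertainty. In these problems the input specifies which decisions belong to which stage. With continuous uncertainty in the constraints, two-stage problems with integer recourse are $\Sigma_3^p$-hard (Goerigk et al., 2022). Poss et al. (2026) classify static, two-stage and $K$-adaptable problems. These results do not cover PMS, where the scheduler determines the order in which information arrives.

### 2.3 Earlier techniques that we use

Fischer and Rabin (1974) stored exponentially long computations in real numbers to prove a lower bound for the theory of real addition. Brihaye et al. (2013) prove a related NEXP-completeness result for hybrid automata. Section 5.3 combines the idea of Fischer and Rabin with the bisection of Savitch (1970) and the Cantor coding of stacks (Koiran, Cosnard and Garzon, 1994; Siegelmann and Sontag, 1995). Lemma 2 is the aggregation argument of Karp (1972), and Section 4 is related to subset-sum games (Fearnley and Jurdziński, 2015). What is new is the realization of these games by two machines and budget constraints alone.

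## 3. Notation and definitions

We use the model of Cohen et al. (2021) and write $[n]=\{1,\dots,n\}$. There are $n$ tasks and $m$ identical machines, all available at time 0. Tasks cannot be preempted, and a free machine must immediately receive an unstarted task if there is one. The duration vector $d$ lies in a nonempty polytope $U\subset\mathbb R^n_{>0}$ given by rational inequalities.

A *history* consists of the ordered list of started tasks and the identities and durations of the completed ones. A *policy* maps each history to the next task. The smallest worst-case makespan over all policies is denoted by $AR$. The *AR problem* asks whether $AR\le T$ for a given $T$.

Write $d=d^0+e$, where $d^0$ is the nominal vector and $e\ge0$ is the *deviation*. The *budgeted set* is
$$U=\Big\{d:\ d_j=d_j^0+\bar d_ju_j,\ \ u\in[0,1]^n,\ \ \sum_j u_j\le\Gamma\Big\},$$
with arbitrary $\bar d_j\ge0$. A *multi-budget set* is a polytope $\{d^0+e:\ e\ge0,\ Ae\le b\}$ with $A\ge0$ and $b\ge0$.

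The scenario tree of Cohen et al. (2021) suggests the following upper bound. Our proof also covers simultaneous completions.

**Proposition 1.** *For every polytope $U$, an optimal policy exists. The AR problem is in coNEXP.*

We prove the lower bounds for $m=2$. Adding $m-2$ tasks of fixed duration $T$ extends Theorems 1 and 2 to any fixed $m\ge2$. To meet the deadline, these tasks must start at time 0, and they occupy their machines until $T$.

In our proofs the adversary fixes each duration no later than the start of the task. This is legitimate because a policy is deterministic: the resulting vector $d$, if fixed in advance, produces the same run.

Both reductions use tasks that come in pairs.

**Lemma 1.** *Let two machines be free at times $\alpha_0\le\beta_0$ and then receive pairs $1,2,\dots$ in this order. Let $\alpha_k\le\beta_k$ be their free times after pair $k$. Suppose both tasks of pair $k$ last longer than $\beta_{k-1}-\alpha_{k-1}$. Then they start at $\alpha_{k-1}$ and $\beta_{k-1}$ on different machines, and pairs $1,\dots,k-1$ are complete before pair $k+1$ begins.*

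## 4. Scheduling under one budget

On two machines, the makespan is half the sum of the total load and the absolute imbalance between the machines. We let the adversary shift the imbalance by moving budget between tasks, at a small loss of total load. The scheduler shifts it by choosing which task of a pair goes to which machine. The two thus take turns writing the digits of the imbalance. A final group of deterministic tasks cancels the imbalance more accurately if these digits satisfy a given formula.

### 4.1 Encoding a formula in the imbalance

We reduce from the PSPACE-complete problem (Stockmeyer and Meyer, 1973) of deciding
$$\exists v_1\forall v_2\cdots\exists v_{2L-1}\forall v_{2L}\ \ \psi(v_1,\dots,v_{2L}).$$
Let $Q$ be the least power of two with $Q\ge256L$. Set $M_i=Q^{2L+1-i}$ and $Z=QM_1$. A real number $y$ encodes the assignment $v(y)$ given by
$$v_i(y)=\lfloor y/M_i+1/2\rfloor \bmod 2 .$$
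Let $Y$ be the set of even integers $y\in[-Z,Z)$ such that $4$ divides $y$ or $\psi(v(y))$ holds.

**Lemma 2.** *One can compute in polynomial time integers $w_0,\dots,w_g$ with the following property. Every element of $Y$ is a signed sum $w_0\pm w_1\pm\dots\pm w_g$, and every such sum outside $Y$ has absolute value at least $3Z$.*

### 4.2 The instance

For $\ell\in[L]$, put $\sigma_\ell=2M_{2\ell}$ and $\lambda_\ell=1/(8L\sigma_\ell)$. Let $s_0=4\sum_\ell\sigma_\ell-1/2$.

Pair $k=1,2,\dots$ has *reference durations* $2^kP+a_k$ and $2^kP$, where $a_k$ is its *difference*. The pairs are, in order:

- an *anchor* pair with difference $-w_0-s_0$, whose first task is called the *sink*;
- for each *level* $\ell\in[L]$, four pairs with differences $M_{2\ell-1}$, $M_{2\ell-1}/2$, $M_{2\ell-1}/4$ and $M_{2\ell-1}/8$;
- *closing* pairs with differences $w_1,\dots,w_g$.

A *spacer* pair with difference 0 is inserted after the anchor and after each level. We set $X=Z+\sum_k|a_k|$ and $P=3X$.

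A task of level $\ell$ has $\bar d_j=M_1/(1-\lambda_\ell)$, and $d_j^0+\bar d_j$ equals its reference duration. Every other task has its reference duration as $d_j^0$. The sink has $\bar d_j=M_1$, and the remaining tasks have $\bar d_j=0$. The budget is $\Gamma=8L$, the number of level tasks.

Let $W$ be the sum of all reference durations. We show that $AR\le W/2+1/2$ if the formula is true, and $AR\ge W/2+3/4$ otherwise. This gives our first theorem.

**Theorem 1.** *For every fixed $m\ge2$, the AR problem under the budgeted set, with binary-encoded data, is PSPACE-hard.*

## 5. Scheduling under many budgets

With one budget, later moves overwrite the low-order digits of earlier ones. With many budgets, the adversary can be held to the exact value of every number it has revealed.

### 5.1 Test games

A *test game* has moves indexed by $k=1,3,\dots,N-1$, where $N$ is even. In a *number move*, the adversary names a real $x_k\ge0$. In a *bit move*, the scheduler names $c_k\in\{0,1\}$. At the end the adversary picks an *option* $i\in[K]$.

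The game comes with a list of *tests* $(i,\tau,\varphi)$, each consisting of:

- an option $i$;
- a *tag* $\tau$, which is a set of pairs $(k,c)$ prescribing values for some bit moves;
- a rational affine function $\varphi(x)$ whose coefficients, including the constant, have absolute values summing to at most $1/8$.

A test is *active* if its option is picked and $c_k=c$ for all $(k,c)\in\tau$. We require that some test is always active. The *score* is the least value of $\varphi(x)$ over the active tests. By backward induction, for every $\gamma$ either the adversary can force a score above $\gamma$, or the scheduler can keep it at most $\gamma$.

### 5.2 From a test game to a scheduling instance

Let $R=2N+4$ and $T=16(N+K)R$. There is an opening task $o$ of nominal duration $N$. Each *round* $k\in[N+K]$ has two tasks $(k,0)$ and $(k,1)$ of nominal duration $R$.

For a number move we read $x_k=e_{k,0}+e_{k,1}$. For a bit move, $c_k$ is the index of the task of round $k$ that starts first. Option $i$ is represented by the task $f_i=(N+i,0)$. Put $t_i=(N+i-1)R$, and let $E_i$ be the total deviation of $o$ and the rounds before $N+i$.

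For a task $j$ of round $k$, let $B_j$ consist of $o$ and all tasks of rounds $1,\dots,k$ except $j$. The set $U$ is defined by $e\ge0$ and
$$d_o\le T,\tag{1}$$
$$d_j+\tfrac12\sum_{h\in B_j}d_h\le T\qquad\text{for } j\notin\{o,f_1,\dots,f_K\},\tag{2}$$
$$d_{f_i}+t_i+\tfrac N4+\tfrac34E_i\le T+1\qquad\text{for } i\in[K],\tag{3}$$
$$d_{f_i}+t_i+\tfrac N4+\tfrac34E_i\le T+\varphi(x)+\tfrac12\sum_{(k,c)\in\tau}e_{k,1-c}\qquad\text{for each test }(i,\tau,\varphi).\tag{4}$$

We say that each constraint is *owned* by the task written first. Once all deviations are moved to the left, the owner has coefficient 1 and all other coefficients lie in $[0,7/8]$. Thus $U$ is a multi-budget set.

Constraints (1) and (2) enforce the order of the rounds, because any one task may be almost as long as the time left after its round. Constraints (4) enforce the tests. The adversary can relax a test by lengthening a task $(k,1-c)$. This is free if that task starts first in its round. If it starts second, the machines become unbalanced and $f_i$ starts early enough to cancel the gain.

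**Lemma 3.** *The instance satisfies $AR\ge T$, and the following hold.*

*(a) Fix any policy and any adversary strategy with numbers in $[0,1]$. Some $d\in U$ gives makespan at least $T+1$, or at least $T+\gamma$, where $\gamma$ is the score of the strategy against the bits chosen by the policy.*

*(b) If the scheduler can keep the score at most $\gamma\ge0$, then $AR\le T+\gamma$.*

### 5.3 From a computation to a test game

A *two-stack automaton* has states $0,\dots,q-1$, two infinite binary stacks, and $K$ transitions. A transition leads from a state $a$ to a state $a'$, and pushes or pops a symbol $b$ on one stack. A pop is legal only if $b$ is on top. The automaton may be nondeterministic.

Given such an automaton and $p\ge3$ in unary, let $H=2^p$. It is NEXP-hard to decide whether some run of exactly $H$ steps leads from the start state with all-zero stacks to the accepting state. Indeed, the stacks can hold the two halves of a Turing machine tape, the first transitions can write the input, and the accepting state can be given a loop.

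A stack $b_1b_2\dots$, read from the top, has *code* $\sum_i2b_i3^{-i}\in[0,1]$. We describe step $t$ by a point $z=(w,y_1,y_2,\theta)$. Here $qw$ is the state, $y_1$ and $y_2$ are the codes, and $\theta=4^{-t}$. A transition on stack 1 has the following *residuals* at $(z,z')$:
$$\pm(qw-a),\qquad\pm(qw'-a'),\qquad\pm(\theta'-\theta/4),\qquad\pm(y_2'-y_2),$$
together with
$$\text{push: }\ \pm\Big(y_1'-\frac{2b+y_1}3\Big),\qquad\quad\text{pop: }\ \pm\Big(y_1-\frac{2b+y_1'}3\Big),\ \ -y_1',\ \ y_1'-1 .$$
Stack 2 is treated symmetrically. At a legal step, no residual is positive.

The game starts from a point $z_0$ in the start state, with $\theta=1$. The adversary first names $z_H$, whose state coordinate is fixed to the accepting state. Denote its last coordinate by $\theta^*$. The current pair is $(z_0,z_H)$. Then, $p$ times, the adversary names a midpoint and the scheduler names a bit. Bit 0 replaces the right member of the pair by the midpoint, and bit 1 replaces the left member. Finally, the adversary picks a transition as its option. The score is
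$$\kappa\big(\theta^*-2\max_\rho\rho(\text{final pair})\big),\qquad\kappa=\frac1{40q},$$
where $\rho$ ranges over the residuals of that transition.

This is a test game with $5p+3$ moves and $O(pK)$ tests. To see this, note that the members of the final pair are identified by the value and length of the last block of equal bits, which gives $2p$ tags. Also, the absolute coefficients of each test sum to at most $\kappa(1+4q)\le1/8$.

**Lemma 4.** *Let $\varepsilon=\frac32\,4^{-H}$.*

*(a) If $z_0$ describes a configuration with an accepting run of $H$ steps, the adversary can force score $\kappa4^{-H}$ using numbers in $[0,1]$.*

*(b) Suppose the adversary can force a score above $\gamma\ge0$. Then $\gamma<3\kappa4^{-H}$. Moreover, there are points $z_1,\dots,z_H$ and a path of $H$ transitions from the start state to the accepting state, such that all residuals of transition $t$ at $(z_{t-1},z_t)$ are below $\varepsilon$.*

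*(c) If $z_0$ has all-zero stacks, the path in (b) is a legal run.*

### 5.4 The main result and its consequences

Lemmas 3 and 4 show that $AR>T$ exactly when the automaton accepts.

**Theorem 2.** *For every fixed $m\ge2$, the AR problem under multi-budget sets is coNEXP-complete. This holds even if all data are integers bounded by a polynomial in the input length.*

The same construction, applied to particular automata, limits the main exact solution methods.

**Theorem 3.** *Consider two machines and multi-budget sets.*

*(a) There is an infinite family of instances of encoding size polynomial in $n$ for which every MILO model with rational data and optimal value $AR$ has encoding size $2^{\Omega(n)}$.*

*(b) There is such a family for which every optimal policy changes its choice of the sixth task $2^{2^{\Omega(n)}}$ times along a line segment in $U$. Hence any partition of $U$ into convex cells on which this choice is constant has $2^{2^{\Omega(n)}}$ cells.*

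*(c) Finding the two tasks that some optimal policy starts at time 0 is EXP-hard. In particular, it cannot be done in polynomial time.*

For two machines, the scenario tree of Cohen et al. (2021) has $n!\,2^{n-3}$ leaves. Part (a) matches this up to a logarithmic factor in the exponent. Part (b) applies to methods that partition the uncertainty set (Postek and den Hertog, 2016; Bertsimas and Dunning, 2016), if they are run to exact optimality.

## 6. Managerial insights

First, the results support the use of heuristics with limited adaptivity. For multi-budget sets, a compact exact model does not exist in general. For one budget, an efficient way to build one would imply NP = PSPACE.

Second, the choice of uncertainty set matters much more for adaptive plans than for static ones. Adding budgets leaves the SA problem in NP, but takes the AR problem from NP to provable intractability.

Third, a scheduler should ask for a guarantee within a stated tolerance. Our hard instances depend on very small differences in makespan, and they do not exclude good approximate policies.

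## 7. Future research

We suggest three directions.

1. For one budget, the complexity lies between PSPACE and coNEXP. It would be useful to close this gap, and to decide whether a fixed number of budgets suffices in Theorem 2.
2. Theorem 1 uses task-specific ratios $\bar d_j/d_j^0$. It does not cover the proportional case $\bar d=\alpha d^0$ used in the performance bounds of Cohen et al. (2021).
3. It would be interesting to know how many decision regions suffice for a given relative accuracy.

## Appendix A. Proofs

**Proof of Proposition 1.** For a list $S$ of fewer than $n$ distinct tasks, let $h(S,d)$ be the history when these tasks have been started in order and the next task is due. It determines $h(S',d)$ for every prefix $S'$ of $S$. For a complete list $\pi$, let $h(\pi,d)=(\pi,d)$, and let $V(\pi,d)$ be its makespan. For a history $h$ with list $S$, define
$$V(h)=\min_{j\notin S}\ \sup\{V(h(Sj,d)):\ d\in U,\ h(S,d)=h\}.$$
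By backward induction, the initial history has value $AR$, and choosing a minimizer at every history is an optimal policy.

We claim that $AR>T$ if and only if there are vectors $d^\pi\in U$, one for each permutation $\pi$, such that:

1. the list $\pi$ has makespan above $T$ under $d^\pi$;
2. $h(S,d^\pi)=h(S,d^{\pi'})$ whenever $S$ is a common proper prefix of $\pi$ and $\pi'$.

Given such vectors, every proper list $S$ has a single associated history. Applying any policy to these histories builds a permutation $\pi$. The policy follows $\pi$ under $d^\pi$ and so exceeds $T$.

Conversely, if $V(h)>T$, every choice of the next task has a successor history of value above $T$. Selecting one for each choice, starting at the root, gives the vectors $d^\pi$ at the leaves.

Introduce variables for the machines' free times, which satisfy recursions involving only sums, minima and maxima. The two conditions then form a Boolean combination of linear inequalities, of size $(n!)^2$ times a polynomial. To check it, guess the truth value of each inequality and solve the resulting linear system. Hence deciding $AR>T$ is in NEXP. ∎

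**Proof of Lemma 1.** The first task starts at $\alpha_{k-1}$ and is still running at $\beta_{k-1}$, when the second starts on the other machine. Both end after $\beta_{k-1}$, so $\alpha_k>\beta_{k-1}$. All earlier pairs are complete by $\beta_{k-1}$. ∎

**Proof of Lemma 2.** Write the even integers in $[-Z,Z)$ as $y=-Z+2\sum_{0\le i<\log_2Z}2^it_i$ with binary $t_i$. Membership in $Y$ is decided by a NAND circuit of polynomial size.

A gate with inputs $t,t'$ and output $t''$ is correct exactly when $t+t'+2t''-2-t'''=0$ for a binary slack variable $t'''$. Add an equation setting the output of the circuit to 1. This gives equations $G_h=0$, for $h=0,1,\dots$, with $|G_h|\le3$ on binary vectors.

Let $F=y+4Z\sum_h4^hG_h$. If all the equations hold, then $F=y\in Y$, and every element of $Y$ arises in this way. Otherwise, the first nonzero $G_h$ is not divisible by 4. The sum is then a nonzero integer, and $|F|\ge3Z$.

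All coefficients of $F$ are even. Replacing each binary variable by $(1\pm1)/2$ gives the integers $w_0,\dots,w_g$. ∎

**Proof of Theorem 1.** The instance is constructed in polynomial time. Let $r_j\in[0,\bar d_j]$ be the *reduction* of level task $j$, that is, the amount by which it falls short of its reference duration. Let $\ell(j)$ be its level, and let $s\in[0,M_1]$ be the deviation of the sink. The budget constraint is equivalent to $s\le\sum_j(1-\lambda_{\ell(j)})r_j$. Equivalently, the *loss* $\Lambda=\sum_jr_j-s$ satisfies
$$\Lambda\ge\sum_j\lambda_{\ell(j)}r_j.\tag{5}$$
Let $I$ be the load of the sink's machine minus the load of the other machine. The makespan is
$$(W-\Lambda+|I|)/2.\tag{6}$$

The durations differ from their base values $2^kP$ by at most $X$ in total. If some pair is not split between the machines, the base values contribute a nonzero multiple of $2P$ to $I$. In that case $|I|\ge2P-X\ge2$.

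If all pairs are split, then $I=D-F$. Here $F$ is a signed sum from Lemma 2, determined by the closing pairs, and $D$ is $s-s_0$ plus the contribution of the level pairs. Since $\bar d_j\le2M_1$, we have $|D|\le(5+16L)M_1\le Z-4$.

Both players use the target points
$$\mu_i(y,v)=2M_i\lfloor y/(2M_i)\rfloor+(v+\tfrac14)M_i,\qquad v\in\{0,1\}.$$
If $|y'-\mu_i(y,v)|<M_i/4$, then
$$v_i(y')=v,\qquad v_h(y')=v_h(y)\ \text{ for } h<i,\qquad|y'-y|<2M_i.\tag{7}$$
The first claim follows from the definition of $v_i$. For the others, $y$ and $y'$ lie in the same interval $[2aM_i,2(a+1)M_i)$ with $a$ an integer, and each $v_h$ with $h<i$ is constant on such an interval.

*Suppose the formula is true.* The scheduler starts the pairs in their listed order. By induction and Lemma 1, the free times differ by at most $X$ and every pair is split, since all durations are at least $2X$. The scheduler controls which task of each pair goes to which machine. When a level or the closing group begins, everything before the preceding spacer is complete. Thus the part of $D$ accumulated so far is known.

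Let $y$ be this part at the beginning of level $\ell$, and let $i=2\ell-1$. The scheduler takes the winning reply $v$ to $v_1(y),\dots,v_{i-1}(y)$. The signed sums of the four differences are all the odd multiples of $M_i/8$ in $(-2M_i,2M_i)$. The scheduler chooses one that brings $y$ within $M_i/8$ of $\mu_i(y,v)$. At the end, it uses the closing pairs to realize the element $F\in Y$ nearest to $D$.

Since $Y$ contains all multiples of 4 in $[-Z,Z)$, we always have $|I|\le2$. If $\Lambda\ge1$, then (6) is at most $(W+1)/2$.

Now let $\Lambda<1$. By (5), the reductions at levels $\ell,\dots,L$ total less than
$$1/\lambda_\ell=16LM_{2\ell}\le M_i/16.$$
The differences of the later levels total at most $4M_i/Q^2$, and $1\le M_i/Q^2$. So every $y'$ with $|y'-D|\le1$ satisfies
$$|y'-\mu_i(y,v)|\le M_i\big(\tfrac18+\tfrac1{16}+\tfrac5{Q^2}\big)<\tfrac{M_i}4 .$$
This holds at every level. By (7), the assignment $v(y')$ follows the winning strategy, so it satisfies $\psi$. An even integer nearest to $D$ therefore belongs to $Y$, and $|I|\le1$. As $\Lambda\ge0$, (6) is again at most $(W+1)/2$.

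*Suppose the formula is false.* Fix any policy. The adversary sets $s=s_0$ and gives each pair of level $\ell$ a total reduction of $\sigma_\ell$. Then (5) holds with equality, and $\Lambda=1/2$. It suffices to force $|I|\ge2$, so we may assume that all pairs end up split.

A pair is *opened* when its first task starts. At that moment the adversary knows the machines of both tasks. By dividing the reduction between them, it can add any shift in $[-\sigma_\ell,\sigma_\ell]$ to the imbalance.

Let $y$ be the contribution of the opened level pairs to the load of machine 1 minus that of machine 2. The adversary uses shift 0, except when the last pair of levels $1,\dots,\ell$ is opened, for some $\ell$. It then includes that pair's difference in $y$, takes its winning reply $v$ to $v_1(y),\dots,v_{2\ell-1}(y)$, and moves $y$ to $\mu_{2\ell}(y,v)+2$. If one opening triggers this for several $\ell$, the moves are made in increasing order of $\ell$.

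After the move for $\ell$, all further differences and moves total at most $5M_{2\ell+1}$. Since $2+5M_{2\ell+1}<M_{2\ell}/4$, statement (7) applies to every later value of $y$.

This shows that the moves are feasible. The smallest $\ell$ triggered by an opening is the level of the opened pair, and by (7) the combined shift is less than $2M_{2\ell}=\sigma_\ell$. It also shows that the final assignment $v(y)$ follows the adversary's winning strategy, so it violates $\psi$.

The final $y$ is congruent to 2 modulo 4. The jump points of all the $v_i$ are multiples of 4, so $v(-y)=v(y)$. We have $D=\pm y$, according to the sink's machine. Hence $D$ is an even integer outside $Y$, and Lemma 2 gives $|D-F|\ge2$ for every signed sum $F$. By (6), the makespan is at least $W/2+3/4$.

Taking $T=(W+1)/2$ completes the reduction. ∎

**Proof of Lemma 3.** We begin with a feasibility fact.

> (F) If $e\ge0$, $e_j\le T$, and the other deviations total at most $N$, then every constraint not owned by $j$ holds.

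To see this, write the constraint with $T$ alone on the right. Task $j$ contributes at most $7T/8$. The constant and the other deviations contribute at most $(N+K+\frac12)R+\frac32N\le T/8$.

In particular, $U$ contains every vector with total deviation at most $N$. It also contains the vector with $d_o=T$ and all other durations nominal, so $AR\ge T$.

*(a)* Call a run *orderly* as long as $o$ starts at time 0 and the other tasks start round by round. While the run is orderly, the adversary gives the first-started task of round $k$ the deviation

- $x_k$, as prescribed by its strategy, if $k$ is a number move;
- 1, if $k$ is a bit move;
- $N$ minus the sum of all earlier deviations, if $k=N$.

All other deviations are zero, except for one long task chosen below. The deviations of the other tasks total at most $N$. By (F), only the constraints owned by the long task need checking. There are three cases.

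*Task $o$ does not start at time 0.* It then starts no earlier than $R$. The adversary sets $d_o=T$, and the makespan exceeds $T+1$.

*A task starts out of order.* Let $k$ be the earliest round with an unstarted task when this first happens. The adversary assigns deviation zero from then on, and waits until $2k$ round tasks have started. One of them belongs to a later round, so some task $j$ of round $k$ is still unstarted.

Among the first $2k+1$ round tasks, one machine processes at least $k+1$. Therefore $j$ starts no earlier than $kR$. The adversary sets
$$d_j=T-(k-\tfrac12)R-N.$$
This satisfies (2), since $\sum_{h\in B_j}d_h\le(2k-1)R+2N$. If $j=f_i$, the left sides of (3) and (4) are at most $T-R/2$, and their right sides are at least $T-1/8$. Task $j$ ends no earlier than $T+R/2-N=T+2$.

*The run stays orderly through round $N+i-1$, where $i$ is the option picked by the strategy.* Let $\gamma\in[-1/8,1/8]$ be the score. We apply Lemma 1 inductively with $\alpha_0=0$ and $\beta_0=N$. After round $k<N$, the machine that ran $o$ is free at $kR+N$. The other machine is free earlier, at $kR$ plus the deviations so far, and so it receives the next first-started task. After round $N$ the machines are balanced. After round $N+i-1$, both are free at $t_i+N$.

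The adversary sets $d_{f_i}=T+\gamma-t_i-N$, so the makespan is at least $T+\gamma$. Since $E_i=N$, the left sides of (3) and (4) equal $T+\gamma$. Thus (3) holds, and (4) holds for the active tests. An inactive test of option $i$ has a pair $(k,c)\in\tau$ with $1-c=c_k$. Then $e_{k,1-c}=1$, and the right side of (4) is at least $T+3/8$.

*(b)* The policy starts $o$ and then the rounds in order. In a bit round $k$, it starts $(k,c_k)$ first. The bit is taken from the scheduler's strategy if rounds $1,\dots,k-2$ are complete, and is arbitrary otherwise. Round $k-1$ carries no move, so the strategy does not need it. In all other rounds the policy starts $(k,0)$ first.

Fix $d\in U$. Each task starts no later than half the total duration of the tasks started before it. By (1) and (2), all tasks other than the $f_i$ end by $T$. The start time $S_i$ of $f_i$ satisfies
$$S_i\le t_i+\tfrac12(N+E_i).\tag{8}$$
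If $E_i\ge N+4$, then (3) and (8) give $S_i+d_{f_i}\le T+1+(N-E_i)/4\le T$.

Suppose $E_i<N+4$. We apply Lemma 1 with $\alpha_0=0$ and $\beta_0=N+e_o$. Inductively, for $k<N+i$, the gap $\beta_k-\alpha_k$ is at most $N$ plus the deviations so far, which is less than $R$. So the lemma applies to all these rounds. In particular, all bits follow the scheduler's strategy against the true numbers $x_k$.

In addition, $\alpha_k$ is at most $\alpha_{k-1}$ plus the duration of the first-started task of round $k$. Let $E'$ be the total deviation of the second-started tasks in the rounds before $N+i$. Then $S_i\le t_i+E_i-E'$. Averaging this with (8) gives
$$S_i\le t_i+\tfrac N4+\tfrac34E_i-\tfrac12E'.\tag{9}$$

If the adversary picked option $i$, the score would be at most $\gamma$. Hence some test $(i,\tau,\varphi)$ agrees with the bits and has $\varphi(x)\le\gamma$. For $(k,c)\in\tau$, task $(k,1-c)$ started second, so the sum in (4) is at most $E'$. Adding (4) and (9) gives $S_i+d_{f_i}\le T+\gamma$. ∎

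**Proof of Lemma 4.** *(a)* The adversary names the points that describe the run, and finally picks the true transition between the last two. The largest residual is 0, and $\theta^*=4^{-H}$.

*(b)* Fix the adversary's strategy. For $0<t<H$, write the $p$ binary digits of $t$ as $c\,1\,0\cdots0$, where $c$ is a possibly empty string. Let $z_t$ be the midpoint named after the bits $c$. When the scheduler's bits spell $t-1$, the final pair is $(z_{t-1},z_t)$. Take the option picked in that play as transition $t$.

Some residuals come in opposite pairs, so the largest one is nonnegative. Therefore $\kappa\theta^*>\gamma$, and all residuals of the selected transitions are below $\theta^*/2$. In particular, $\theta_t<\theta_{t-1}/4+\theta^*/2$. Starting from $\theta_0=1$, this gives
$$\theta^*=\theta_H<4^{-H}+\tfrac23\theta^*.$$
Hence $\theta^*<3\cdot4^{-H}$, which gives the bounds on $\gamma$ and on the residuals. States are integers and $\varepsilon<1/2$, so the transitions form a path with the required ends.

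*(c)* Let $\eta_t=\frac32(3^t-1)\varepsilon$, so that $\eta_t=3\eta_{t-1}+3\varepsilon$. We show by induction that the first $t$ transitions are legal, and that the stack coordinates of $z_t$ are within $\eta_t$ of the true codes. This is immediate for a push and for an untouched stack.

Suppose transition $t$ pops $b$ from a stack with true code $y$. The new coordinate is within $\eta_t$ of $3y-2b$, and within $\varepsilon$ of $[0,1]$. So the distance from $3y-2b$ to $[0,1]$ is at most
$$\eta_t+\varepsilon\le\tfrac94\big(\tfrac34\big)^H<1.$$
If the top symbol were not $b$, then $3y-2b$ would lie in $[-2,-1]\cup[2,3]$. Thus the pop is legal, and $3y-2b$ is the new true code. ∎

**Proof of Theorem 2.** Membership is Proposition 1. For hardness, build the game of Section 5.3 with all-zero stacks, and then the instance of Section 5.2. This takes polynomial time. Multiplying the constraints by $480q$ makes all data polynomially bounded integers.

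If there is an accepting run, Lemmas 4(a) and 3(a) give $AR\ge T+\kappa4^{-H}>T$. Otherwise, by Lemma 4(b) and (c), the adversary cannot force a positive score. The scheduler can then keep the score at most 0, and Lemma 3 gives $AR=T$. ∎

**Proof of Theorem 3.** For a fixed automaton, the instance has $n=O(p)$ tasks, so $H=2^{\Omega(n)}$.

*(a)* Take a single accepting state with a loop that pushes 0. By Lemmas 3 and 4,
$$\kappa4^{-H}\le AR-T\le3\kappa4^{-H}<4^{-H}.$$
Since $T$ is an integer, any fraction equal to $AR$ has a denominator above $4^H$. A finite optimal value of a rational MILO model is rational, with encoding size polynomial in that of the model (Conforti, Cornuéjols and Zambelli, 2014, Section 4.8). The model therefore has size $H^{\Omega(1)}$.

*(b)* Take two start states, indexed by $c\in\{0,1\}$, and an accepting state with no outgoing transition. State $c$ may pop either symbol from stack 1 and stay, or pop $c$ and accept.

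Precede the game by two moves. The adversary names a number $y$, and the scheduler then names $c$. The point $z_0$ has state $c$ and stack coordinates $(y,0)$. Including $c$ in the tags makes this a test game.

Suppose the adversary can force a positive score after $(y,c)$. The path of Lemma 4(b) pops a string $b\in\{0,1\}^H$ with $b_H=c$. Let $y_b=\sum_{i\le H}2b_i3^{-i}$. Following the pop residuals backwards shows that $y$ is within $\frac32\varepsilon$ of the interval $[y_b,y_b+3^{-H}]$.

Distinct intervals of this form are at least $3^{-H}$ apart, and $3\varepsilon<3^{-H}$ because $H\ge8$. So for each $y$, at most one value of $c$ lets the adversary force a positive score. By Lemma 3, $AR=T$.

Fix an optimal policy. Against the adversary of Lemma 3(a), its run must be orderly. Let $j$ be the round-1 task that it starts at time 0. Let $d^b\in U$ have $e_j=y_b$ and no other deviation. Until the sixth task starts, the run under $d^b$ coincides with the run in which that adversary names $y=y_b$.

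The sixth task is $(3,c)$, where $c$ is the scheduler's bit. If $c=b_H$, Lemmas 4(a) and 3(a) give a scenario with makespan above $T$. The sixth task under $d^b$ is therefore $(3,1-b_H)$.

The $2^H$ points $d^b$ lie on a segment in the lexicographic order of $b$, and $b_H$ alternates in this order. A convex cell that contains two of them contains two consecutive ones, so the choice is not constant on it.

*(c)* Fix a language in EXP and an input. Build an automaton with two start states, together with a suitable $p$. Starting from all-zero stacks, state 1 accepts in $H$ steps exactly if the input is in the language, and state 0 does so exactly if it is not.

Precede the game by a bit move that selects the start state. The scheduler can select the rejecting one, so $AR=T$. By Lemmas 3(a) and 4(a), an optimal policy must start $o$ and $(1,c)$ at time 0, where $c$ is the rejecting state. This decision determines whether the input is in the language. Finally, P ≠ EXP by the time hierarchy theorem. ∎
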